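\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\best}{\mathcal M^*}
\newcommand{\eb}{\bar\eta}

\title{Soft-Bayes: A Short Proof of the Regret Bound\\ for Mixtures of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orseau, Lattimore and Legg showed that Soft-Bayes has log-loss regret
$O(\sqrt{NT\ln N})$ over $T$ rounds against every fixed mixture of $N$
experts, however large the gradients are. We prove their theorem in three
displayed lines, using only $\ln x\le x-1$ and the inequality of arithmetic
and geometric means. The proof covers every learning rate, keeps the
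dependence on the number of experts that are ever best, and removes an
additive $\ln N$ from the bound. The idea is to linearise the logarithm at a
point above the learner's prediction, where no reverse Jensen inequality is
needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Competing with the best mixture of experts under the log-loss, or equivalently
with the best constant rebalanced portfolio, is awkward because neither the
loss nor its gradient is bounded. The Soft-Bayes algorithm of \citet{OLL17}
does so in linear time per round, with no assumption on the data. This note
gives a short explanation of why it works.

\paragraph{Setup}
In round $t=1,\dots,T$ the learner holds a vector $w_t$ in the simplex $\cW$
of probability weights on $N$ experts. A symbol is then observed, to which
expert $i$ had given probability $p^i_t\ge0$. The learner and a fixed
competitor $a\in\cW$ give it the probabilities
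\[
M_t=\sum_{i=1}^N w^i_tp^i_t \qquad\text{and}\qquad A_t=\sum_{i=1}^N a^ip^i_t\,,
\]
and the regret is $\cR_T(a)=\sum_{t=1}^T\ln(A_t/M_t)$. The $p^i_t$ are
arbitrary, except that in each round at least one is positive, since otherwise
the regret is undefined. We set $\ln0=-\infty$.

The main theorem of \citet[Theorem~3]{OLL17} says that Soft-Bayes with any
learning rate $\eta\in(0,1)$ satisfies
\begin{equation}\label{eq:original}
\cR_T(a)\le\frac{\ln N}{\eb}+\eb mT+m\ln\frac Nm+\ln N\,,
\qquad \eb:=\frac{\eta}{1-\eta}\,,
\end{equation}
where $m$ counts the experts that attain $\max_jp^j_t$ in at least one round.
The difficulty in their proof lies in a reverse Jensen inequality (their
Lemma~4, proved in their Appendix~B). To obtain it they bound
$q\mapsto\eta^{-1}\ln(1-\eta+\eta q)$ from below by a chord, differentiate to
locate the largest gap between $\ln q$ and that chord, and estimate the
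iterated logarithm that results. They then apply the inequality in each round,
pad it so that two series telescope, and maximise each series over the final
weights.

Later work has extended or varied the result. \citet{LHL21} obtain the bound
$2\sqrt{NT\ln N}+\ln N$ for a quantum version of the algorithm.
\citet[Appendix~F]{OH22} analyse an adaptive learning rate, with leading term
$4\sqrt{mT\ln N}$. \citet{TCL22} reach $\tilde O(\sqrt{NT})$ with a different
algorithm, mirror descent with the logarithmic barrier. We know of no earlier
proof of \eqref{eq:original} that is simpler than the original one.

\paragraph{Contributions}
We prove \eqref{eq:original} directly from the update rule, and without its
last term (Section~\ref{sec:mixture}). The new step is to split the regret at
\begin{equation}\label{eq:U}
U_t:=M_t+\eb\max_jp^j_t\,.
\end{equation}
Both parts are then bounded by the fact that the final weights sum to one.
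The same split yields the other headline bound of \citet{OLL17}, which depends
on the largest gradient (Section~\ref{sec:selfconf}). The appendices concern
side results and play no part in the main proof.

The remaining ingredients are known. Charging the best expert of each round
to the whole set of best experts, at the cost $\eb mT+m\ln(N/m)$, is the idea
of \citet{OLL17}, which we use in product form. Bounding one unnormalised
weight by the total is the usual argument for Prod \citep{CMS07}. Passing from
the ratios $p^i_t/U_t$ to a bound against all mixtures is the argument behind
the Kuhn--Tucker conditions for log-optimal portfolios
\citep[Section~16.2]{CT06}. An intermediate quantity that looks at the current
round is familiar from be-the-leader analyses \citep{KV05}.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. Unless indicated otherwise, $i$ and $j$ range
over $[N]$ and $t$ over $[T]$. Replacing $x$ by $1/(1+x)$ in $\ln x\le x-1$
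gives the equivalent form
\begin{equation}\label{eq:log}
\frac{x}{1+x}\le\ln(1+x)\qquad(x>-1)\,.
\end{equation}

\section{The Soft-Bayes algorithm}\label{sec:alg}

Soft-Bayes starts from $w^i_1=1/N$ and sets
\begin{equation}\label{eq:update}
w^i_{t+1}=w^i_t\left(1-\eta+\eta\frac{p^i_t}{M_t}\right)
=\frac{w^i_t}{1+\eb}\left(1+\eb\frac{p^i_t}{M_t}\right).
\end{equation}
The weights stay positive, so $M_t>0$, and they sum to one by the definition
of $M_t$. Unrolling \eqref{eq:update} shows that the unnormalised weight
\[
W^i:=\prod_t\left(1+\eb\frac{p^i_t}{M_t}\right)
\]
equals $N(1+\eb)^Tw^i_{T+1}$. Hence
\begin{equation}\label{eq:total}
\sum_iW^i=N(1+\eb)^T\le Ne^{\eb T}\,.
\end{equation}
This is all that the main proof needs to know about the algorithm.

\section{Regret against a mixture}\label{sec:mixture}

Let $\best\subseteq[N]$ be any set that contains, for each round $t$, an expert
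attaining $\max_jp^j_t$, and let $m=|\best|$. The set of all experts that are
ever best, used in \eqref{eq:original}, is one choice. Another is $[N]$.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ and every $a\in\cW$, Soft-Bayes satisfies
\[
\cR_T(a)\le\frac{\ln N}{\eb}+\eb mT+m\ln\frac Nm\,.
\]
\end{theorem}

For $N\ge2$, the rate $\eb=\sqrt{\ln N/(mT)}$ gives
$\cR_T(a)\le2\sqrt{mT\ln N}+m\ln(N/m)$. Taking $\best=[N]$, the rate
$\eb=\sqrt{\ln N/(NT)}$ gives $\cR_T(a)\le2\sqrt{NT\ln N}$ on every sequence.

\begin{proof}
Let $U_t=M_t+\eb\max_jp^j_t$. For each expert $i$, by \eqref{eq:log} with
$x=\eb p^i_t/M_t$ and then \eqref{eq:total},
\begin{equation}\label{eq:expert}
\sum_t\frac{p^i_t}{U_t}
\;\le\;\sum_t\frac{p^i_t}{M_t+\eb p^i_t}
\;\le\;\frac{\ln W^i}{\eb}
\;\le\;T+\frac{\ln N}{\eb}\,.
\end{equation}
Using $\ln x\le x-1$ and averaging \eqref{eq:expert} with the weights $a^i$,
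\begin{equation}\label{eq:AU}
\sum_t\ln\frac{A_t}{U_t}
\;\le\;\sum_t\frac{A_t}{U_t}-T
\;\le\;\frac{\ln N}{\eb}\,.
\end{equation}
Next, $U_t/M_t$ is the $t$th factor of $W^i$ for some $i\in\best$, and all
factors of every $W^i$ are at least $1$. So by the inequality of arithmetic
and geometric means and \eqref{eq:total},
\begin{equation}\label{eq:UM}
\prod_t\frac{U_t}{M_t}
\;\le\;\prod_{i\in\best}W^i
\;\le\;\left(\frac{Ne^{\eb T}}{m}\right)^{m}.
\end{equation}
Add the logarithm of \eqref{eq:UM} to \eqref{eq:AU}.
\end{proof}

\begin{remark}
Linearising the logarithm at $M_t$ produces the ratio $p^i_t/M_t$. This can
be far larger than $\eb^{-1}\ln(1+\eb p^i_t/M_t)$, which is all that the weights
record. Linearising at $U_t$ produces $p^i_t/U_t$, which is never larger. That
is why \eqref{eq:expert} has no error term depending on the gradients.
\end{remark}

\section{Self-confident bounds}\label{sec:selfconf}

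Bounds that improve when the gradients are small need only a different
estimate of $U_t/M_t$. Let $Q_t=\max_ip^i_t/M_t\ge1$ and suppose that
$Q_t\le C$ throughout the run. Then $\ln(U_t/M_t)\le\eb C$, so \eqref{eq:AU}
gives
\[
\cR_T(a)\le\frac{\ln N}{\eb}+\eb CT\,.
\]
At $\eb=\sqrt{\ln N/(CT)}$ this is $2\sqrt{CT\ln N}$, the second rate announced
in the introduction of \citet{OLL17}. Halving the increment in \eqref{eq:U}
and rescaling recovers their more precise Theorem~6.

\begin{theorem}\label{thm:selfconf}
Let $C_1=\sum_t(Q_t-1)$. For every $\eta\in(0,1)$ and every $a\in\cW$,
Soft-Bayes satisfies
\[
\cR_T(a)\le\min\left\{C_1,\ \frac{\ln N}{\eta}+\frac\eta2C_1+\eta^2T\right\}.
\]
\end{theorem}

Appendix~\ref{app:selfconf} gives the details.

\section{Conclusion}\label{sec:conc}

The regret bound of Soft-Bayes comes from reading \eqref{eq:total} twice. No
single $W^i$ is large, so no mixture does much better than $U_t$. No product
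of $m$ of them is large, so $U_t$ does not do much better than the learner.

\paragraph{Online bounds}
We have treated constant learning rates. The anytime, sparse and shifting
bounds of \citet[Theorems~10--12]{OLL17} concern a corrected update with a
varying rate, and we do not reprove them. They call the reverse Jensen
inequality once per round. Appendix~\ref{app:jensen} shows that our
linearisation also yields that inequality, so the chord construction can be
dropped from those proofs too.

\appendix

\section{Proof of the self-confident bound}\label{app:selfconf}

\begin{proof}[Proof of Theorem~\ref{thm:selfconf}]
Since $\ln(A_t/M_t)\le\ln Q_t\le Q_t-1$, the regret is at most $C_1$. For the
second bound, suppose first that $\eta\le2/3$, and let
\[
V_t=(1-\eta)M_t+\frac\eta2\max_jp^j_t\,.
\]
For $x\ge0$, convexity of the integrand gives
$\ln(1+x)=\int_0^x\frac{ds}{1+s}\ge\frac{x}{1+x/2}$. Apply this with
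$x=\eb p^i_t/M_t$, and use $W^i\le N(1-\eta)^{-T}$ from \eqref{eq:total}:
\[
\sum_t\frac{p^i_t}{V_t}
\le\frac{\ln W^i}{\eta}
\le\frac{\ln N}{\eta}+T\sum_{k\ge0}\frac{\eta^k}{k+1}
\le\frac{\ln N}{\eta}+T\left(1+\frac\eta2+\eta^2\right).
\]
The last step holds because the terms with $k\ge2$ sum to at most
$\eta^2/(3(1-\eta))\le\eta^2$. Two uses of $\ln x\le x-1$ now give
\[
\sum_t\ln\frac{A_t}{V_t}\le\frac{\ln N}{\eta}+\frac{\eta T}{2}+\eta^2T
\qquad\text{and}\qquad
\sum_t\ln\frac{V_t}{M_t}\le\sum_t\left(\frac{\eta Q_t}{2}-\eta\right)
=\frac{\eta C_1}{2}-\frac{\eta T}{2}\,,
\]
whose sum is the claim. If $\eta>2/3$, the claim holds round by round. Indeed
$\ln(Q_t/3)\le Q_t/3-1$ and $\ln3-2/3<4/9$, so
\[
\ln\frac{A_t}{M_t}\le\ln Q_t\le\frac{Q_t-1}{3}+\frac49
\le\frac\eta2(Q_t-1)+\eta^2\,.\qedhere
\]
\end{proof}

\section{The reverse Jensen inequality}\label{app:jensen}

The following is Lemma~4 of \citet{OLL17}. None of the proofs above uses it.

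\begin{lemma}
For $\eta\in(0,1)$, $a\in\cW$ and $q_1,\dots,q_N\ge0$ with maximum $Q$,
\[
\ln\sum_ia^iq_i\le\frac1\eta\sum_ia^i\ln(1-\eta+\eta q_i)+\ln(1+\eb Q)\,.
\]
\end{lemma}

\begin{proof}
Let $u=1-\eta+\eta Q$. By \eqref{eq:log} we have
$\eta q_i/u\le\eb q_i/(1+\eb q_i)\le\ln(1+\eb q_i)$, and so
\[
\ln\sum_ia^iq_i\le\ln u+\sum_ia^i\frac{q_i}{u}-1
\le\ln u+\frac1\eta\sum_ia^i\ln(1+\eb q_i)-1\,.
\]
Since $1+\eb q=(1+\eb)(1-\eta+\eta q)$ for all $q$, the last expression equals
the claimed bound plus $\ln(1+\eb)/\eb-1$, which is at most zero.
\end{proof}

\end{document}
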